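# A Joint Shattering Dimension for the Partial Linear Model: Class-by-Class Minimax Bounds under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure-agnostic minimax risk of the partial linear model is now known. It is a worst case over nuisance classes, so it does not identify the risk of a given class. We determine that risk, up to logarithmic factors, when covariates may depend on past observations. The model has bounded data, treatment variance bounded below, and one linear control in each equation. The class of nuisance pairs need only be closed under shrinking either function. The risk is $n^{-1/2}$ plus the largest product $\alpha\alpha'$ for which the two nuisances shatter a common tree of depth $n\max(\alpha,\alpha')^2$ at margins $\alpha$ and $\alpha'$.

For Hölder nuisances on $[0,1]^d$ we obtain the exact adaptive rate, with or without controls, except when the larger smoothness equals $d/2$. Root-$n$ estimation is possible if one smoothness exceeds $d/2$ and impossible if both are below $d/2$. For i.i.d. data with an unrestricted covariate law, a non-sequential version of the dimension gives an upper bound on the risk and characterizes uniform consistency.

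**Keywords:** Double machine learning; Minimax optimality; Partial linear model; Adaptive data; Shattering dimension

## 1. Introduction

Consider $2n$ observations, collected in order, from the model

$$
\begin{aligned}
Y_t&=\beta_0T_t+\mu_0(X_t)+\gamma Z_t+\varepsilon_{Y,t},\\
T_t&=\pi_0(X_t)+\gamma' Z'_t+\varepsilon_{T,t}.
\end{aligned}\tag{1}
$$

The target is $\beta_0$. The functions $\mu_0,\pi_0$ and the coefficients of the scalar controls $Z_t,Z'_t$ are nuisances. The noises have conditional mean zero. The covariates $(X_t,Z_t,Z_t')$ may depend on the past in an unknown way, as in sequential experiments and regressions with lagged outcomes.

Given estimates $\hat\mu_t,\hat\pi_t$ of the nuisance parts of the two equations, double machine learning (DML; Chernozhukov et al., 2018) reports

$$
\hat\beta=\frac{\sum_t(T_t-\hat\pi_t)(Y_t-\hat\mu_t)}{\sum_t(T_t-\hat\pi_t)T_t}.\tag{2}
$$

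Gu (2025) asked, for i.i.d. data, how much of the nuisances' stochastic error an estimator of $\beta_0$ must inherit. He also asked what accounts for the faster rates available under known structure. The first question is settled in the worst case over classes. The second calls for the risk of each class.

**Question 1** *Which property of a given class of nuisance pairs determines the minimax risk for $\beta_0$?*

We answer this, up to logarithms, for the bounded adaptive model (1) and every class closed under shrinking. The property is the ability of the two nuisances to vary at the same covariate values. The rate is attained by (2), with $\hat\mu_t$ and $\hat\pi_t$ trained jointly.

### 1.1. Previous results

**Black-box learners.** Balakrishnan et al. (2023) proved that first-order estimators are optimal when only the total errors of the nuisance fits are known. Gu (2025) separated the approximation errors $a_\mu,a_\pi$ from the stochastic errors $s_\mu,s_\pi$. Following Gu et al. (2026), the upper bound of Gu (2026) and the lower bound of Hu and Simchi-Levi (2026) give the worst-case i.i.d. rate for small budgets:

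$$
n^{-1/2}+a_\mu a_\pi+\min\{a_\mu s_\pi+s_\mu^2,\ a_\pi s_\mu+s_\pi^2\}.\tag{3}
$$

The lower bound uses specially constructed classes.

**Linear and smooth classes.** Particular classes can be much easier. With i.i.d. uniform covariates, series estimators attain $n^{-1/2}$ when the two Hölder exponents sum to more than $d/2$ (Donald and Newey, 1994). Robins et al. (2008) treat lower smoothness by higher-order corrections.

**Adaptive data.** Khamaru et al. (2021) and Lin, Ying et al. (2023) show that adaptivity inflates the error of a single coefficient in a linear model. Mikusheva and Sølvsten (2023) study the related bias of least squares. Lin, Khamaru and Wainwright (2023) and Lee and Ma (2024) allow nonparametric outcome models when the assignment mechanism is known.

**Techniques.** Our dimension is a two-function variant of the fat-shattering dimensions in Alon et al. (1997) and Rakhlin et al. (2015). The covering argument adapts Littlestone (1988), Ben-David et al. (2009) and Alon et al. (2021). Near-exact shattering is used for lower bounds by Jia et al. (2025), and monochromatic subtrees by Alon et al. (2019).

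The nuisance estimates come from defensive forecasting (Vovk et al., 2005). They satisfy localized moment conditions similar to those of Gu et al. (2026). Placing a running estimate in the design to hide a coefficient is an idea from Khamaru et al. (2021).

**Summary.** To our knowledge, earlier sharp results concern particular classes or a worst case over classes. The new ingredients here are a dimension of the pair, a cover that predicts only one nuisance at each point, and a chaining argument along scales of constant product.

### 1.2. Gap and significance

Under the assumptions of Section 2, the results have the following consequences.

(a) Under adaptive sampling, two shrinkable classes with the same joint dimension have the same risk up to logarithms. Linearity, smoothness and conditioning bring no further polynomial gain.

(b) For Hölder classes, the root-$n$ threshold $d/2$ applies to the larger exponent, rather than to the sum. If both exponents equal $0.4d$, the rate is $n^{-1/2}$ for i.i.d. uniform covariates and $n^{-4/9}$ for adaptive ones. The latter is the product of the two usual regression rates, and no higher-order correction improves it.

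(c) Neither nuisance has to be learnable, even for i.i.d. data. Suppose that, for one of $N$ known triples $(A,g,g')$, we have $\mu_0=g$ on $A$ and $\pi_0=g'$ off $A$. The functions are otherwise arbitrary. Proposition 7 gives error $O(n^{-1/2}+\log N/n)$.

(d) The matching lower bounds on rates use adaptivity, as (b) shows they must. For i.i.d. data we characterize consistency but not rates. Our estimator uses knowledge of the class, and we make no claim of computational efficiency.

## 2. A formal statement

Let $\mathcal W$ be a nonempty set of pairs $(\mu,\pi)$ of functions $\mathcal X\to[-1,1]$. It need not be a product. Call it *star-shaped* if $(\lambda\mu,\lambda'\pi)\in\mathcal W$ whenever $(\mu,\pi)\in\mathcal W$ and $\lambda,\lambda'\in[0,1]$.

The model consists of all processes with a filtration $(\mathcal A_t)$ such that $(X_t,Z_t,Z_t')$ is $\mathcal A_{t-1}$-measurable, $(T_t,Y_t)$ is $\mathcal A_t$-measurable, and

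$$
\begin{aligned}
\mathbb E[Y_t\mid\mathcal A_{t-1},T_t]&=\beta_0T_t+\mu_t,&\mu_t&:=\mu_0(X_t)+\gamma Z_t,\\
\mathbb E[T_t\mid\mathcal A_{t-1}]&=\pi_t,&\pi_t&:=\pi_0(X_t)+\gamma'Z_t'.
\end{aligned}
$$

We require $(\mu_0,\pi_0)\in\mathcal W$ and

$$
\operatorname{Var}(T_t\mid\mathcal A_{t-1})\ge\tfrac13,\qquad |Z_t|,|Z_t'|\le1,\qquad |T_t|,|Y_t|,|\beta_0|,|\gamma|,|\gamma'|\le3 .
$$

Write $\mathfrak m_n(\mathcal W)=\inf_{\hat\beta}\sup\mathbb E|\hat\beta-\beta_0|$ for the minimax risk from $2n$ observations. Write $\mathfrak m_n^\circ(\mathcal W)$ for the risk when the observations are i.i.d. In that case the law of $(X_t,Z_t,Z_t')$ is arbitrary, and conditioning on these covariates replaces conditioning on $\mathcal A_{t-1}$.

Throughout, $n\ge3$ and constants are universal unless stated otherwise. We assume that the prediction rules built from $\mathcal W$ in Section 3 are measurable. This is automatic for countable $\mathcal X$, and it is not needed for Theorem 2.

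A *tree* of depth $D$ assigns a point $x_t=x_t(\xi_1,\dots,\xi_{t-1})\in\mathcal X$ to each $t\le D$ and each path $\xi\in\{\pm1\}^D$.

**Definition** *The class $\mathcal W$ jointly shatters a tree at margins $(\alpha,\alpha')$ if there are pairs $(\mu_\xi,\pi_\xi)\in\mathcal W$ such that, whenever two paths $\xi,\zeta$ first differ at $t$,*

$$
|\mu_\xi(x_t)-\mu_\zeta(x_t)|\ge\alpha\quad\text{and}\quad|\pi_\xi(x_t)-\pi_\zeta(x_t)|\ge\alpha'.\tag{4}
$$

*The joint dimension $\mathsf D(\alpha,\alpha')$ is the supremum of the depths of such trees. The dimension $\mathsf D^\circ(\alpha,\alpha')$ allows only trees whose points do not depend on the path.*

With $\sup\emptyset=0$, put

$$
\rho_n=\sup\big\{\alpha\alpha':\ \alpha,\alpha'\in(0,1],\ \ \mathsf D(\alpha,\alpha')\ge n(\alpha\vee\alpha')^2\big\}.\tag{5}
$$

Define $\rho_n^\circ$ in the same way from $\mathsf D^\circ$.

**Theorem 1** *For every star-shaped $\mathcal W$,*

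$$
\frac1{\sqrt n}+\frac{\rho_n}{\log^3n}\ \lesssim\ \mathfrak m_n(\mathcal W)\ \lesssim\ \frac1{\sqrt n}+\rho_n\log^{3/2}n .
$$

*Moreover, $\mathfrak m_n(\mathcal W)\to0$ if and only if $\mathsf D(\alpha,\alpha)<\infty$ for all $\alpha>0$. The upper bound holds without star-shapedness.*

The constants do not depend on $\mathcal W$, so the two bounds also apply to classes that grow with $n$.

**Theorem 2** *Let $\mathcal W$ be the product of the unit Hölder balls on $[0,1]^d$ with exponents $\tau_\mu,\tau_\pi>0$. With constants depending on $(d,\tau_\mu,\tau_\pi)$,*

$$
\mathfrak m_n(\mathcal W)\asymp
\begin{cases}
n^{-1/2},&\tau_\mu\vee\tau_\pi>d/2,\\[2pt]
n^{-\frac{\tau_\mu+\tau_\pi}{2(\tau_\mu\wedge\tau_\pi)+d}},&\tau_\mu\vee\tau_\pi<d/2.
\end{cases}
$$

*At the boundary, $n^{-1/2}\lesssim\mathfrak m_n(\mathcal W)\lesssim n^{-1/2}\log n$. The same bounds hold in the submodel $Z_t=Z_t'=0$.*

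**Theorem 3** *For every $\mathcal W$, $\mathfrak m^\circ_n(\mathcal W)\lesssim n^{-1/2}+\rho_n^\circ\log^2n$. If $\mathcal W$ is star-shaped, then $\mathfrak m_n^\circ(\mathcal W)\to0$ if and only if $\mathsf D^\circ(\alpha,\alpha)<\infty$ for all $\alpha>0$.*

The last result concerns separate descriptions of the two nuisances. Let $\mathsf D_\mu(\alpha)$ and $\mathsf D_\pi(\alpha')$ be the dimensions obtained by keeping only the corresponding inequality in (4).

**Corollary 4** *Let $\mathcal W=\mathcal F_\mu\times\mathcal F_\pi$.*

*(i) Suppose that, for $h\in\{\mu,\pi\}$, the class $\mathcal F_h$ has a sup-norm $a_h$-net of size at most $e^{ns_h^2}$. Then $\mathfrak m_n(\mathcal W)$ is at most a constant times (3).*

*(ii) Suppose that $\mathcal W$ is star-shaped, $\mathcal X=\mathcal X_\mu\times\mathcal X_\pi$, and each nuisance depends only on its own factor. Then $\mathsf D(\alpha,\alpha')=\mathsf D_\mu(\alpha)\wedge\mathsf D_\pi(\alpha')$. If these dimensions have orders $\alpha^{-p}$ and $\alpha'^{-q}$ at small margins, with $0<p\le q$, then up to logarithms the risk is $n^{-1/2}$ for $p\le2$ and $n^{-(p+q)/(p(q+2))}$ for $p>2$.*

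For $2<p<q$, the last rate lies strictly between $n^{-2/(2+p)}$ and $n^{-1/(2+p)-1/(2+q)}$. These are the analogues of the optimistic and pessimistic rates discussed by Gu (2025).

## 3. Covers and tight trees

An *expert* is a rule that sees $x_1,\dots,x_t$, names one of the two nuisances, and predicts a value $p_t\in[-1,1]$. It is *$(\alpha,\alpha')$-correct* for a pair and a sequence if, at every time,

- $|\mu(x_t)-p_t|\le\alpha$ when it names $\mu$;
- $|\pi(x_t)-p_t|\le\alpha'$ when it names $\pi$.

A *cover* contains a correct expert for every pair in $\mathcal W$ and every sequence of length $m$. Let $H_m(\alpha,\alpha')$ be the logarithm of the smallest size of a cover. Define $H_m^\circ$ by letting the cover depend on the sequence and taking the worst sequence.

Fix $\alpha,\alpha'\in(0,1]$ and an integer $J\ge3$. Cover $[-1,1]^2$ by a grid of $M\lesssim J^2/(\alpha\alpha')$ disjoint cells with sides $\alpha/(2J)$ and $\alpha'/(2J)$. Two cells are *opposed* if their indices differ by at least $J$ in both coordinates.

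For nonempty $V\subseteq\mathcal W$, consider trees in which the two edges leaving each node carry opposed cells. Require that, for each path, some pair in $V$ has its value at every node in the cell of the edge taken. Let $\mathsf B(V)$ be the supremum of the depths of such trees, and set $\mathsf B(\emptyset)=-1$. Define $\mathsf B^\circ$ by requiring the points and the pairs of cells not to depend on the path.

**Lemma 5** *Let $\ell=\log(mJ/(\alpha\alpha'))$.*

*(i) $\mathsf B(\mathcal W)\le\mathsf D(\alpha/3,\alpha'/3)$.*

*(ii) $H_m(\alpha,\alpha')\lesssim\mathsf B(\mathcal W)\,\ell$.*

*(iii) If $\mathsf D(3\alpha,3\alpha')\ge m$, then $H_m(\alpha,\alpha')\ge m\log2$.*

*The same statements hold for $\mathsf B^\circ,\mathsf D^\circ,H_m^\circ$, with $\ell^2$ in (ii).*

**Proof** (i) Points of opposed cells differ in the first coordinate by at least $(J-1)\alpha/(2J)\ge\alpha/3$. The second coordinate is analogous.

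(iii) Two paths that first differ at $t$ share $x_1,\dots,x_t$, so an expert makes the same prediction on both at time $t$. By (4), it cannot be correct for both associated pairs. Hence $2^m$ experts are needed.

(ii) We first show that *a family of cells with no opposed pair admits one prediction that is correct on all of them.* If its first indices are all within $2J-2$ of each other, name $\mu$ and use the center of any member.

Otherwise, two members $A,B$ have first indices at least $2J-1$ apart. Every member differs from $A$ or from $B$ by at least $J$ in the first index. It is then within $J-1$ of that cell in the second index. This applies to $B$ as well, so all second indices are within $2J-2$ of that of $A$. Name $\pi$ and use the center of $A$. Predictions are clipped to $[-1,1]$.

Now assume $\mathsf B(\mathcal W)<\infty$. Maintain a set $V$, initially $\mathcal W$. At $x_t$, let $V_A$ consist of the pairs in $V$ whose value lies in cell $A$. Call $A$ *heavy* if $\mathsf B(V_A)=\mathsf B(V)$. Two heavy cells cannot be opposed, since joining their trees at $x_t$ would give a tree of depth $\mathsf B(V)+1$.

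Define an expert for each list of time–cell pairs. At a listed time, it predicts from the listed cell $A$ and replaces $V$ by $V_A$. At other times, it makes a prediction correct on all heavy cells. If $V$ is empty or no cell is heavy, it predicts arbitrarily.

Given a true pair and a sequence, successively list the times at which the true cell is not heavy, together with that cell. The resulting expert is correct. The true pair stays in $V$, and each listed time lowers $\mathsf B(V)$. The list therefore has length at most $\mathsf B(\mathcal W)$, and $(1+mM)^{\mathsf B(\mathcal W)}$ experts suffice.

For a known sequence, we change the definition of heavy. A *pattern* is a set of times with a pair of opposed cells at each. Let $N_t(V)$ count the patterns on $\{t,\dots,m\}$ for which $V$ realizes every choice of cells. The empty pattern counts when $V\neq\emptyset$. For opposed $A,B$,

$$
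N_t(V)\ge N_{t+1}(V_A)+N_{t+1}(V_B).
$$

Indeed, each pattern counted on the right is counted on the left, and each one counted twice also extends to time $t$.

Call $A$ heavy if $N_{t+1}(V_A)>N_t(V)/2$. Again no two heavy cells are opposed. The count never increases, stays at least one, and is at least halved at each listed time. Since $N_1(\mathcal W)\le(1+mM^2)^{\mathsf B^\circ(\mathcal W)}$, the list has length $O(\mathsf B^\circ(\mathcal W)\ell)$. ∎

A tree is *$J$-tight with widths $(a,a')$* if there are a sign $\sigma$ and pairs $(\mu_\xi,\pi_\xi)\in\mathcal W$ such that

$$
|\mu_\xi(x_t)-m_t-\xi_tg_t|\le a/J,\qquad|\pi_\xi(x_t)-m'_t-\sigma\xi_tg'_t|\le a'/J.\tag{6}
$$

Here $m_t,m_t'$, $g_t\in[a,2a]$ and $g_t'\in[a',2a']$ depend only on $\xi_1,\dots,\xi_{t-1}$.

**Lemma 6** *Let $\mathcal W$ be star-shaped and $\mathsf B(\mathcal W)\ge m$. For any positive $a\le\alpha/4$ and $a'\le\alpha'/4$, there is a $J$-tight tree with widths $(a,a')$ and depth at least $cm/\{\log(e/\alpha)\log(e/\alpha')\}$. If $\mathsf B^\circ(\mathcal W)\ge m$, then $x_t,m_t,m_t',g_t,g_t'$ can be taken independent of the path.*

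**Proof** At each node, label by $+1$ the cell with the larger first index. The half-distances between the two centers are at least $\alpha/4$ and $\alpha'/4$. A point of a cell is within $\alpha/(4J)$ and $\alpha'/(4J)$ of its center.

Color the node by the dyadic ranges $[2^j\alpha/4,2^{j+1}\alpha/4)$ and $[2^{j'}\alpha'/4,2^{j'+1}\alpha'/4)$ of its half-distances, and by the order of the second indices. This uses $O(\log(e/\alpha)\log(e/\alpha'))$ colors.

The sum over colors of the largest depth of a monochromatic embedded subtree is at least the depth of the tree. To prove this by induction, take the child subtree in which the root's color has the smaller such depth. Relative to that subtree, the whole tree gains at least one in the root's color and loses nothing in the others.

Some color therefore has a subtree of the required depth. It satisfies (6) with widths at least $(\alpha/4,\alpha'/4)$. Shrinking the two functions gives widths $(a,a')$. For $\mathsf B^\circ$, keep the times with the most frequent color. ∎

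## 4. The upper bound

**Proposition 7** *Let $\epsilon\in[n^{-1/2},1]$, $L=\lfloor\log_2(1/\epsilon)\rfloor$ and $H_i=H_n(\epsilon2^{-i},\epsilon2^i)$. For every $\mathcal W$,*

$$
\mathfrak m_n(\mathcal W)\lesssim\frac1{\sqrt n}+\epsilon^2+\frac{H_0}n+\sum_{|i|\le L}\epsilon2^{-|i|}\sqrt{\frac{H_i}n}.\tag{7}
$$

*The same bound holds for $\mathfrak m_n^\circ$, with $H_n^\circ$ in place of $H_n$.*

For sequences of length $n$, write $\langle u,v\rangle=n^{-1}\sum_tu_tv_t$ and $\|u\|^2=\langle u,u\rangle$. Let $Q=[-12,12]^2$. A *test* $\phi$ supplies, at each time $t$, a continuous function $\phi_t:Q\to[-16,16]$ determined by the past data and current covariates.

**Lemma 8** *Let $O_t\in Q$ be an observed adapted sequence, and let $\bar O_t=\mathbb E[O_t\mid\mathcal A_{t-1}]$. Take finitely many tests with costs $S_\phi\ge\sqrt{\log n/n}$ satisfying $\sum_\phi e^{-nS_\phi^2}\le1$. There are forecasts $f_t\in Q$, computed before $O_t$ is seen, such that with probability at least $1-1/n$,*

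$$
|\langle\phi,\bar O^k-f^k\rangle|\lesssim S_\phi\|\phi\|+S_\phi^2
$$

*for all tests and both coordinates $k$. Here $\phi$ denotes the sequence $\phi_t(f_t)$.*

**Proof** Open an account for each $(\phi,k,\eta)$, where $\eta=\pm2^{-j}$ and $10\le j\le10+\log_2n$. Its initial capital is $e^{-nS_\phi^2}$. At time $t$, multiply its capital by $1+\eta\phi_t(f_t)(O_t^k-f_t^k)$, which lies in $[1/2,3/2]$. The total initial capital is at most $4n$.

The total gain at time $t$ has the form $F(f_t)\cdot(O_t-f_t)$ for a known continuous map $F$. By Brouwer's theorem, $f\mapsto\operatorname{Proj}_Q(f+F(f))$ has a fixed point. Let $f_t$ be the lexicographically smallest one. The gain is then nonpositive for every $O_t\in Q$, so no account ever exceeds $4n$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$
\eta\langle\phi,O^k-f^k\rangle\le C\eta^2\|\phi\|^2+CS_\phi^2 .
$$

By Hoeffding's lemma, $\exp\{n\eta\langle\phi,\bar O^k-O^k\rangle-Cn\eta^2\|\phi\|^2\}$ has mean at most one. Apply Markov's inequality to the sum of these variables, weighted by initial capital. With probability at least $1-1/n$, the displayed bound then also holds for $\eta\langle\phi,\bar O^k-O^k\rangle$, for all accounts.

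Add the two bounds. Choose $\eta$ of the appropriate sign with $|\eta|\asymp S_\phi/(S_\phi+\|\phi\|)$. ∎

**Proof of Proposition 7** Denote the right side of (7) by $R$. We may assume that $R\le1$ and that $n$ exceeds a constant. We describe one pass over $n$ observations, starting from a pilot $\tilde\beta\in[-3,3]$ known before the pass.

*Step 1: experts.* Take a smallest cover at each level $|i|\le L$. At level $L+1$, use the expert that always names $\pi$ and predicts zero. At level $-L-1$, do the same with $\mu$. Both are correct because $\epsilon2^{L+1}>1$. Set $H_{\pm(L+1)}=0$.

Copy each expert for every $(\gamma,\gamma')$ in a grid of mesh $1/n$, and add the appropriate control term to its prediction. This increases each log-size by $O(\log n)$. Since $1/n\le\epsilon2^{-L}$, each level contains an expert whose predictions $p_{i,t}$ satisfy

$$
|\mu_t-p_{i,t}|\le2\epsilon2^{-i}\ \text{ if it names }\mu,\qquad
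|\pi_t-p_{i,t}|\le2\epsilon2^{i}\ \text{ if it names }\pi.\tag{8}
$$

*Step 2: tests.* Choose one expert at each level, and suppress the time index. Let $I_k$ indicate that the experts at levels $0,\dots,k$ all name $\mu$. Put $I'_k=I_{k-1}-I_k$, and note that $I_{L+1}=0$. As functions of the forecast $(\hat\mu,\hat\pi)$, define

$$
\begin{aligned}
\phi_0&=I_0(p_0-\hat\mu),\\
\phi_k&=I_k\operatorname{clip}_{[-1,1]}\!\big(2^k(p_k-p_{k-1})/(6\epsilon)\big),&&1\le k\le L,\\
\chi_k&=I_k'(p_k-\hat\pi),&&1\le k\le L+1.
\end{aligned}
$$

Include these tests for every choice of experts. Include also their mirror images, obtained by exchanging $\mu$ with $\pi$ and level $i$ with $-i$.

A test with index $k$ is specified by experts at levels $|i|\le k$. Give it the cost $S_k$, where

$$
nS_k^2=\sum_{|i|\le k}(H_i+C\log n).
$$

Finally, include the test $\hat\pi$ with cost $\sqrt{\log n/n}$. For large $C$, these costs satisfy the conditions of Lemma 8.

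Apply that lemma to $O_t=(Y_t-\tilde\beta T_t,T_t)$, and call the forecasts $(\hat\mu_t,\hat\pi_t)$. Set $e_t^\mu=\mu_t-\hat\mu_t$ and $e_t^\pi=\pi_t-\hat\pi_t$. Put $\Delta_\mu=3|\tilde\beta-\beta_0|$ and $\Delta_\pi=0$. Since $\bar O_t=(\mu_t+(\beta_0-\tilde\beta)\pi_t,\pi_t)$, with probability at least $1-1/n$ every test satisfies

$$
|\langle\phi,e^h\rangle|\lesssim(S_\phi+\Delta_h)\|\phi\|+S_\phi^2,\qquad h\in\{\mu,\pi\}.\tag{9}
$$

*Step 3: the product of the errors.* Work on this event and select experts satisfying (8). The selection may depend on the data, because (9) is uniform. Telescoping gives

$$
I_0e^\mu=\phi_0+\sum_{k=1}^L6\epsilon2^{-k}\phi_k+\sum_{k=1}^{L+1}I'_k(\mu-p_{k-1}),\tag{10}
$$

where the clipping is inactive by (8). We pair each term with $e^\pi$. Let $u=\epsilon+S_0$.

For the first term, $\|\phi_0\|^2\le\langle\phi_0,e^\mu\rangle+2\epsilon\|\phi_0\|$. Thus (9) gives $\|\phi_0\|\lesssim u+\Delta_\mu$. A second use of (9) gives

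$$
|\langle\phi_0,e^\pi\rangle|\lesssim(u+\Delta_\mu)(u+\Delta_\pi).
$$

For the middle terms, $|\langle\phi_k,e^\pi\rangle|\lesssim S_k+\Delta_\pi$. This follows from (9) if $S_k\le1$, and from boundedness otherwise.

For the last terms, (8) yields

$$
\|\chi_k\|^2\le\langle\chi_k,e^\pi\rangle+2\epsilon2^k\|I'_k\|\,\|\chi_k\|.
$$

By (9) and (8), both $\|\chi_k\|$ and $\|I'_ke^\pi\|$ are $O(S_k+\Delta_\pi+\epsilon2^k\|I_k'\|)$. Cauchy–Schwarz then gives

$$
|\langle I'_k(\mu-p_{k-1}),e^\pi\rangle|\lesssim\epsilon2^{-k}(S_k+\Delta_\pi)+\epsilon^2\|I_k'\|^2 .
$$

The indicators $I_k'$ have disjoint supports, so $\sum_k\|I_k'\|^2\le1$. Summing the terms of (10),

$$
|\langle I_0e^\mu,e^\pi\rangle|\lesssim(u+\Delta_\mu)(u+\Delta_\pi)+\epsilon\sum_k2^{-k}S_k .
$$

This argument did not use $\Delta_\pi=0$. The mirror tests therefore give the same bound for $\langle(1-I_0)e^\mu,e^\pi\rangle$. We have $u^2\lesssim R$. Subadditivity of the square root and a geometric sum give $\epsilon\sum_k2^{-k}S_k\lesssim R$. Hence

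$$
|\langle e^\mu,e^\pi\rangle|\lesssim R+\sqrt R\,|\tilde\beta-\beta_0|.\tag{11}
$$

*Step 4: the estimator.* Let $\hat\beta$ be (2), clipped to $[-3,3]$, and set it to zero if the denominator vanishes. The normalized denominator is

$$
\langle T-\hat\pi,T\rangle=\|T-\hat\pi\|^2+\langle e^\pi,\hat\pi\rangle+\langle\varepsilon_T,\hat\pi\rangle .
$$

It exceeds $1/4$ with probability $1-O(1/n)$. This follows from the variance assumption, Azuma's inequality, and (9) for the test $\hat\pi$. Also,

$$
\langle T-\hat\pi,Y-\hat\mu-\beta_0T\rangle=\langle e^\mu,e^\pi\rangle+\langle\varepsilon_T,e^\mu\rangle+\langle T-\hat\pi,\varepsilon_Y\rangle .
$$

The last two terms are averages of bounded martingale differences. By (11), the expected error, conditional on the start of the pass, is $O(R+\sqrt R\,|\tilde\beta-\beta_0|)$.

Run one pass on the first $n$ observations with $\tilde\beta=0$. Its expected error is $O(\sqrt R)$. Use its output as the pilot for the remaining observations. The final expected error is $O(R)$.

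For i.i.d. data, condition on all covariates and use covers for the realized sequences. ∎

## 5. The lower bound

We draw both nuisances from one random path of a tight tree and give the treatment no effect. To an observer who does not know the path, the posterior covariance of the nuisances looks like a treatment effect. We adjust the treatment variance to make that effect exactly constant.

**Proposition 9** *Suppose that $(0,0)\in\mathcal W$ and that there is a $40$-tight tree of depth $D\ge1$ with widths $(a,a')$. If $\lceil4n/D\rceil(a\vee a')^2\le2^{-9}$, then $\mathfrak m_n(\mathcal W)\ge0.15\,aa'$.*

**Proof** Put $k=\lceil4n/D\rceil$, $r=a\vee a'$ and $b=0.6\,aa'$. Draw $\xi$ uniformly. We keep a record, initially empty, and bars denote conditional means given the current record.

*Step 1: the process.* Visit the nodes $t=1,\dots,D$ along $\xi$. Make observations at $x_t$ as long as fewer than $k$ have been made at this node and $|\bar\xi_t|\le1/4$. Add each observation to the record. On leaving the node, add $\xi_t$ to the record.

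To describe one observation, write $\mu=\mu_\xi(x_t)$ and $\pi=\pi_\xi(x_t)$. Let $\kappa$ be their conditional covariance. The conditional variance of $\xi_t$ lies in $[15/16,1]$. By (6), $\sigma\kappa$ differs from $g_tg_t'$ times this variance by at most $(2/40+1/1600)g_tg_t'$. Therefore

$$
v:=\sigma\kappa/b\in[1.4,\,7.1].
$$

Set

$$
X=x_t,\qquad Z=(\bar\mu-\sigma b\bar\pi)/2,\qquad Z'=\bar\pi,\qquad w=(v+\bar\pi^2)^{1/2}.
$$

Then $|Z|,|Z'|\le1$ and $1\le w\le3$. Given $\xi$ and the record, draw independently $T\in\{\pm w\}$ with mean $\pi$ and $Y\in\{\pm3\}$ with mean $\mu$.

*Step 2: two descriptions of the process.* Use the record just before each observation as the filtration. Conditional on $\xi$, the observations follow the model with nuisances $(\mu_\xi,\pi_\xi)$ and $\beta_0=\gamma=\gamma'=0$. The treatment variance is $w^2-\pi^2\ge0.4$.

Given only the record, $T$ has mean $Z'$ and variance $v$, and its covariance with $Y$ is $\kappa$. Since $T$ takes two values, the regression of $Y$ on $T$ is affine:

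$$
\mathbb E[Y\mid\text{record},T]=\bar\mu+\frac\kappa v(T-\bar\pi)=\sigma bT+2Z .
$$

Thus the unconditioned process follows the model with nuisances $(0,0)$ and $(\beta_0,\gamma,\gamma')=(\sigma b,2,1)$.

*Step 3: the number of observations.* Bound the information in one observation by the average Kullback–Leibler divergence from the product of its two predictive marginals. Then bound each marginal divergence by the $\chi^2$ divergence. With variances conditional on the record, the information about $\xi$ is at most

$$
\operatorname{Var}(\mu)/8+\operatorname{Var}(\pi)/v\le4r^2 .
$$

By Pinsker's inequality, revealing $\xi_t$ supplies information at most $\log2-\bar\xi_t^2/2$. Here $\bar\xi_t$ is evaluated just before the revelation.

The final record determines $\xi$, so the total expected information is $D\log2$. There are at most $Dk$ observations. Hence

$$
\tfrac12\sum_t\mathbb E\bar\xi_t^2\le4Dkr^2 .
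$$

A node with fewer than $k$ observations has $\bar\xi_t^2>1/16$. The expected number of such nodes is therefore at most $128Dkr^2\le D/4$. With probability at least $1/2$, the process yields at least $Dk/2\ge2n$ observations. Call this event $E$.

*Step 4: conclusion.* Keep the first $2n$ observations. If the process stops earlier, continue it under each description with arbitrary admissible observations. On $E$, the data under the two descriptions coincide. The maximum risk of any estimator is consequently at least

$$
\tfrac12\mathbb E\big[(|\hat\beta|+|\hat\beta-\sigma b|)\mathbf 1_E\big]\ge b/4. \qquad\blacksquare
$$

## 6. Proofs of the main results

The lower bound $n^{-1/2}$ holds whenever $(0,0)\in\mathcal W$. Take $T$ to be a fair sign and $Y$ a sign with conditional mean $\beta_0T$. Then apply Le Cam's two-point method to $\beta_0\in\{0,c/\sqrt n\}$.

**Proof of Theorem 1** For the upper bound, put $b=\max(2\rho_n,1/n)$ and $\epsilon=3\sqrt b$. The claim is trivial if $\epsilon>1$. Otherwise, for $|i|\le L$, the margins $(\sqrt b\,2^{-i},\sqrt b\,2^i)$ have product greater than $\rho_n$. By (5), their joint dimension is less than $nb4^{|i|}$. Lemma 5 with $J=3$ gives $H_i\lesssim nb4^{|i|}\log n$. Each of the $O(\log n)$ summands in (7) is then $O(b\sqrt{\log n})$, and $H_0/n\lesssim b\log n$. This proves the upper bound.

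For the lower bound, we may assume $\rho_n\ge n^{-1/2}$. Choose margins admissible in (5) with $\alpha\alpha'\ge\rho_n/2$, and let $r=\alpha\vee\alpha'$. Apply Lemma 5(ii)–(iii) at scales $(\alpha/3,\alpha'/3)$, with $J=40$ and $m=\lceil nr^2\rceil$. This gives $\mathsf B(\mathcal W)\gtrsim nr^2/\log n$.

For any $\lambda\le1/12$, Lemma 6 supplies a $40$-tight tree with widths $(\lambda\alpha,\lambda\alpha')$ and depth $D\gtrsim nr^2/\log^3n$. Take $\lambda=c\log^{-3/2}n$ with $c$ small. Proposition 9 applies and gives $\mathfrak m_n\gtrsim\rho_n/\log^3n$.

If $\mathsf D(\alpha,\alpha)$ is always finite, then $H_i=O(\log n)$ for each fixed $\epsilon$. By (7), $\limsup_n\mathfrak m_n\lesssim\epsilon^2$, and we let $\epsilon\to0$.

Conversely, suppose $\mathsf D(\alpha,\alpha)=\infty$ for some $\alpha\le1$. Letting $m\to\infty$ in Lemma 5 shows that $\mathsf B(\mathcal W)=\infty$ at scales $(\alpha/3,\alpha/3)$. Lemma 6 gives $40$-tight trees of depth at least $4n$ with both widths $\alpha/24$. Proposition 9 then gives $\mathfrak m_n\gtrsim\alpha^2$ for every $n$. ∎

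**Proof of Theorem 2** The bound (7) treats the two nuisances symmetrically, so for the upper bound assume $p:=d/\tau_\mu\le q:=d/\tau_\pi$. A sup-norm net for either class is a cover. The unit Hölder ball of exponent $\tau$ has sup-norm entropy $O(\alpha^{-d/\tau})$ (Kolmogorov and Tikhomirov, 1959). Thus

$$
H_n(\alpha,\alpha')\lesssim\alpha^{-p}\wedge\alpha'^{-q}.
$$

If $p\le2$, take $\epsilon=n^{-1/4}$. Then $H_0/n\lesssim n^{-1/2}$, and the summands in (7) are $O(n^{-1/2}(\epsilon2^{-|i|})^{1-p/2})$. Their sum is $O(n^{-1/2})$ for $p<2$ and $O(n^{-1/2}\log n)$ for $p=2$.

If $p>2$, put

$$
N=n^{q/(q+2)},\qquad \alpha_*=N^{-1/p},\qquad \epsilon^2=\alpha_*N^{-1/q}=\alpha_*\sqrt{N/n}.
$$

Write $\alpha_i=\epsilon2^{-i}$. The $i$th summand is $O(\alpha_i^{1-p/2}/\sqrt n)$ when $\alpha_i\ge\alpha_*$, and $O(\alpha_i\sqrt{N/n})$ otherwise. Both geometric sums are $O(\epsilon^2)$. The term $i=0$ also shows that $H_0/n\lesssim\epsilon^2$. This is the stated rate.

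For the lower bound, divide $[0,1]^d$ into $D=h^{-d}$ cubes with centers $x_t$, where $h^{-1}=\lceil n^{1/(2(\tau_\mu\wedge\tau_\pi)+d)}\rceil$. Let $\varphi$ be smooth, supported in $(-1/2,1/2)^d$, and equal to one on $[-1/4,1/4]^d$. Define

$$
f_\xi(x)=\sum_t\xi_t\varphi\Big(\frac{x-x_t}h\Big),\qquad
\psi(x)=\sum_t\frac{(x-x_t)_1}h\,\varphi\Big(\frac{x-x_t}h\Big).
$$

Take $a=ch^{\tau_\mu}$ and $a'=ch^{\tau_\pi}$. For small $c$, the pairs $(af_\xi,a'f_\xi)$ lie in $\mathcal W$. They form a tight tree with $\sigma=1$ that meets the condition of Proposition 9.

Run that construction with $Z=Z'=0$, but observe at $X=x_t+h\bar\xi_te_1$, where $e_1$ is the first coordinate vector. Since $|\bar\xi_t|\le1/4$, we have $f_\xi(X)=\xi_t$ and $\psi(X)=\bar\xi_t$. The first description in Step 2 is unchanged. The second holds with

$$
\beta_0=b,\qquad\mu_0=(a-ba')\psi,\qquad\pi_0=a'\psi .
$$

Because $0\le a-ba'\le a$, these functions lie in the Hölder balls for small $c$. Steps 3 and 4 give risk of order at least $h^{\tau_\mu+\tau_\pi}$. ∎

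**Proof of Theorem 3** Repeat the upper-bound argument of Theorem 1 with the non-sequential part of Lemma 5. Now $H_i\lesssim nb4^{|i|}\log^2n$, so (7) is $O(n^{-1/2}+b\log^2n)$. Consistency under finite dimension follows as before.

Suppose $\mathsf D^\circ(\alpha,\alpha)=\infty$ for some $\alpha\le1$, and fix $n$. Apply Lemmas 5 and 6 with $J=8n$. They give a $J$-tight tree of depth $D\ge8n^2$ with both widths $a=\alpha/24$, whose labels do not depend on the path. Its points are distinct, since every choice of cells is realized.

Put $b=0.6a^2$ and draw $X$ uniformly from these points. At $x_t$, set

$$
Z=(m_t-\sigma bm_t')/2,\qquad Z'=m_t',\qquad w_t^2=m_t'^2+g_tg_t'/b .
$$

By (6), $|m_t|,|m'_t|\le1$. Given $\xi$ and $X=x_t$, draw independently $T\in\{\pm w_t\}$ and $Y\in\{\pm3\}$ with means $\pi_\xi(x_t)$ and $\mu_\xi(x_t)$. For each $\xi$, this is an admissible i.i.d. model with $\beta_0=0$.

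Replace the two means by $m_t'+\sigma\xi_tg_t'$ and $m_t+\xi_tg_t$. This changes the law of the sample by at most $2n/J=1/4$ in total variation. Now average over uniform $\xi$. Given covariates with no repeated point, the observations are independent. By the calculation in Step 2 of Proposition 9, they have the conditional law of an admissible i.i.d. model with nuisances $(0,0)$ and $(\beta_0,\gamma,\gamma')=(\sigma b,2,1)$.

A repetition has probability at most $2n^2/D\le1/4$. The null mixture and this alternative are thus within total variation $1/2$. Hence $\mathfrak m_n^\circ\ge b/4$ for every $n$. ∎

**Proof of Corollary 4** (i) Write $\delta_h=a_h+s_h$, and assume by symmetry that $\delta_\mu\le\delta_\pi$. Set $\epsilon^2=\delta_\mu^2+a_\mu\delta_\pi+1/n$. We claim that $\mathfrak m_n\lesssim n^{-1/2}+\epsilon^2$, which is trivial if $\epsilon>1$.

Levels with $\epsilon2^{-i}\ge a_\mu$, including level zero, have $H_i\le ns_\mu^2$. They contribute $O(\epsilon^2)$ to (7). The other levels have $\epsilon2^i\ge\delta_\pi$, so $H_i\le ns_\pi^2$. They contribute $O(a_\mu s_\pi)$. This proves the claim.

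Next, $\delta_\mu^2+a_\mu\delta_\pi\lesssim s_\mu^2+a_\mu\delta_\pi$. The same quantity is at most $2\delta_\mu\delta_\pi\lesssim a_\pi\delta_\mu+s_\pi^2$, as one sees by considering $s_\pi\le a_\pi$ and $s_\pi>a_\pi$. These two bounds give (3).

(ii) The inequality $\mathsf D\le\mathsf D_\mu\wedge\mathsf D_\pi$ is immediate. For the converse, pair two separately shattered trees node by node. It follows that

$$
\rho_n\asymp\sup_{0<r\le1}\{r\wedge(nr^2)^{-1/p}\}\{r\wedge(nr^2)^{-1/q}\}.
$$

The supremum is attained at $r=n^{-1/(2+p)}$ if $p\le2$, and at $r=n^{-1/(2+q)}$ if $p>2$. Apply Theorem 1. ∎

## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 1997.

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

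S. Balakrishnan, E. H. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, 2018.

S. G. Donald and W. K. Newey. Series estimation of semilinear models. *Journal of Multivariate Analysis*, 1994.

Y. Gu. Open problem: Structure-agnostic minimax risk for partial linear model. *COLT*, 2025.

Y. Gu. Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541, 2026.

Y. Gu, Q. Yin, T. Cai, and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.

H. Hu and D. Simchi-Levi. Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997, 2026.

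Z. Jia, Y. Polyanskiy, and A. Rakhlin. A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity. Preprint, 2025.

K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 1959.

J. Lee and C. Ma. Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786, 2024.

L. Lin, K. Khamaru, and M. J. Wainwright. Semi-parametric inference based on adaptively collected data. arXiv:2303.02534, 2023.

L. Lin, M. Ying, S. Ghosh, K. Khamaru, and C.-H. Zhang. Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532, 2023.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 1988.

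A. Mikusheva and M. Sølvsten. Linear regression with weak exogeneity. arXiv:2308.08958, 2023.

A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.

J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 2008.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. *AISTATS*, 2005.
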